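\documentclass[letterpaper,10pt,conference]{ieeeconf}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\dirs}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\LARGE \bf Limits of Monotone and Intersection-Based Interval
Observers for Bounded-Error LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
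\maketitle

\begin{abstract}
This paper establishes limits on the accuracy and stability of interval
observers for linear time-invariant (LTI) systems with $n$ states, $n$
large. First, we consider all observers, centralized or distributed,
that process new measurements by two-input monotone operations on
interval endpoints and are correct for arbitrary input intervals. This
allows any precomputed gains, coordinate changes, liftings and
intersections. For $N=n^b$ random $\pm1$ sensors, $b\ge2$, and
independent uniform noise in every state and measurement, we show that
an update of size $M\le2^{\lfloor n^{1/10}\rfloor}$ leaves, with high
probability, a width of at least $\lceil\log_2M\rceil^{-3}$, whatever
the state matrix $A$. The exact set-membership interval has width
$O(n\log n/N)$. Second, we consider agents that exchange intervals along
directions fixed independently of the sensors, and use them only as
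constraints on the state. For $A=\lambda I$, $\lambda\ge1$, we show that
$2^{\Theta(n)}$ directions are necessary and sufficient to stabilize all
pairs of agents that measure orthogonal halves of the state, even with
unlimited rounds and local computation. The upper bounds come from one
distributed design of exponential size, which applies to every
collectively observable plant on a strongly connected graph.
\end{abstract}

\section{Introduction}

Safety-critical sensor networks need state bounds that hold for every
admissible disturbance. For linear systems with interval-bounded noise,
the tightest bounds are those of the \textit{set-membership estimator}
\cite{schweppe}, which can be computed by centralized linear programs
(LPs). This estimator benefits strongly from redundancy. When the noise
fills its range, $N$ measurements give an error of order $1/N$
\cite{bai,powell}.

\textit{Interval observers} \cite{gouze} replace the LPs with cheap,
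order-preserving recursions on upper and lower bounds. Much of their
theory aims to recover the accuracy lost in this replacement, through
coordinate changes \cite{mazenc}, lifted positive representations
\cite{cacace}, additional gains \cite{tang}, or the intersection of a
bundle of observers \cite{bernard}. Khajenejad, Brown and Mart\'inez
\cite{kbm,kbm2} turned intersection into a distributed algorithm, in
which min-max consensus on intervals takes the place of average
consensus. For a scalar state this is ideal: intersecting $N$
measurement intervals takes $O(N)$ operations and already gives the
$1/N$ rate.

Two questions arise for larger states. The first is whether enough gains,
coordinates and intersections can bring an observer of reasonable size
close to the set-membership estimator. The comparisons that we know of,
such as \cite{tang,holzinger}, concern particular designs. The second is
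about stability. It is noted in \cite{kbm} that collective observability
does not suffice when agents exchange $n$ intervals. In contrast,
collective detectability suffices when they exchange exact sets, whose
complexity is not bounded \cite{li}. This leaves open how many intervals
are needed.

\textit{Contributions.}
We give lower bounds that apply to entire classes of designs.
Theorem~\ref{thm:acc} treats observers that are built from monotone
operations and are correct by construction. With nearly orthogonal $\pm1$
sensors, uniform noise and a large enough state, the width that they
achieve decreases at most polylogarithmically in their size. For random
sensors, observers of polynomial size therefore miss the set-membership
accuracy by an arbitrarily large power of $n$ (Example~1).
Theorem~\ref{thm:stab} shows that, for $A=\lambda I$ with $\lambda\ge1$
and randomly oriented sensors, exponentially many sensor-independent
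directions are needed merely to keep the errors bounded.
Theorem~\ref{thm:design} gives a distributed observer of exponential size
that overcomes both obstacles. The lower bounds are asymptotic in $n$ and
use no complexity-theoretic conjecture.

The starting point is that the observer of \cite{kbm} is a monotone real
circuit. Our Lemma~\ref{lem:approx} is Razborov's approximation method
\cite{razborov}, in Pudl\'ak's form for real gates \cite{pudlak}, with
the spread families of \cite{alwz}. Separations between LPs and monotone
circuits are known for specific Boolean functions \cite{oliveira}. The
closest arguments are the monotone lower bounds for rank functions and
the sunflower lemmas under limited independence in
\cite{cavalar,cavalar2,sheshadri}. To obtain a bound on widths under
typical noise, we prove such a lemma for weakly correlated Gaussian
variables, which need not be even pairwise independent. The stability
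bound combines Minkowski's variational construction of polytopes
\cite{schneider} with Gordon's theorem \cite{gordon}. Fixed sets of
directions are the templates of \cite{ssm}.

\section{Preliminaries}

\textit{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral
norms, $\ball$ for the closed unit ball of $\real^n$, $\mathbf e_s$ for
the standard basis vectors, and $[N]\triangleq\{1,\dots,N\}$. Vector
inequalities are entrywise, as are $a^+\triangleq\max\{a,0\}$ and
$a^-\triangleq a^+-a$. The pseudoinverse of $C$ is $C^\dagger$. A finite
nonempty family of sets is \emph{$R$-spread} if each set $D$ is contained
in at most a fraction $R^{-|D|}$ of its members.

\textit{Graph-theoretic Notions.} Agents $i\in[N]$ communicate over a
digraph $\graph$ with diameter $\diam\graph$. Agent $i$ hears the agents
in $\mathcal N_i$, which includes $i$.

\textit{Gaussian Estimates.} Throughout, $\zeta$ is a standard Gaussian
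vector in $\real^n$. The Gaussian measure of a cone equals the fraction
of $\ball$ that it occupies.

\begin{prop}\cite[Theorem 5.6]{blm}\label{prop:conc}
If $\phi$ is $1$-Lipschitz and $\tau\ge0$, then
$\Prob(\phi(\zeta)\le\Ex\phi(\zeta)-\tau)\le e^{-\tau^2/2}$.
\end{prop}

The next statement is Gordon's inequality combined with Gaussian
concentration.

\begin{prop}\cite{gordon}\label{prop:gordon}
Let $\mathcal S$ be a nonempty closed subset of the unit sphere with
$\Ex\max_{u\in\mathcal S}\ip u\zeta\le W\le\sqrt{r-1}$. A uniformly
distributed subspace of codimension $r$ meets $\mathcal S$ with
probability at most $\exp(-\frac12(\sqrt{r-1}-W)^2)$.
\end{prop}

\section{Problem Formulation}

\noindent\textbf{\textit{System Assumptions.}}
We use the model of \cite{kbm} with identity noise matrices and unit
bounds:
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+w_k,\quad y^i_k=C^ix_k+v^i_k,\quad i\in[N],
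\end{equation}
where $x_k\in\real^n$ and all entries of $x_0$, $w_k$ and $v^i_k$ lie in
$[-1,1]$. The stacked output matrices and measurements are $C$ and $y_k$.

\begin{defn}[Framers]
Vectors $\underline x^i_k$ and $\overline x^i_k$ computed by agent $i$
are framers if $\underline x^i_k\le x_k\le\overline x^i_k$ for every
admissible initial state and noise. Their widths are the entries of
$\overline x^i_k-\underline x^i_k$. An observer is stable if all widths
are bounded uniformly in time and over all trajectories. The exact hull
is the smallest interval containing every $x_k$ that is consistent with
\eqref{eq:sys} and $y_0,\dots,y_k$.
\end{defn}

Every pair of framers encloses the exact hull. We study two classes of
observers. The first restricts the computation, and the second restricts
the messages.

\begin{defn}[Monotone Interval Observer]\label{def:mono}
At each time $k\ge1$, the entries of $\overline x^i_k$ and
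$-\underline x^i_k$ are computed by a finite acyclic circuit. Its inputs
are the entries of $\overline y$ and $-\underline y$, where
$[\underline y,\overline y]=[y_k-\mathbf 1,y_k+\mathbf 1]$. Every other
node applies a nondecreasing function $\real^2\to\real$ to two earlier
nodes. The circuit may depend arbitrarily on $A$, $C$, $\graph$, $k$ and
$y_0,\dots,y_{k-1}$. It must be \emph{correct by construction}: when fed
any interval $[\underline y,\overline y]$, its outputs enclose every
$x\in Ax_{k-1}+[-1,1]^n$ with $\underline y\le Cx\le\overline y$. The
size of the observer is the largest number of nodes in these circuits,
inputs included.
\end{defn}

Constants, interval sums, products with fixed matrices, monotone
nonlinearities and intersections are all built from such nodes. Hence the
class allows any gains, coordinates and liftings that are chosen before
$y_k$ is read, and computation on past data is free. With scalar sensors
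and $d$ consensus rounds, the observer of \cite{kbm} has size $O(ndN^2)$.
Correctness for arbitrary input intervals is the usual inclusion property
of interval arithmetic. It is essential here, because the two endpoints
of an interval of fixed width determine each other. An LP solved online
with $y_k$ as data does not count as a single node.

\begin{defn}[Interval-Exchange Observer]\label{def:exch}
Let $\dirs$ be a set of $m\ge1$ unit vectors, called directions. In each
sampling period the agents send any finite number of messages. Each
message consists of intervals for quantities $\ip t{x_l}$, where
$t\in\dirs$ and $l$ is the current or an earlier time. The messages and
framers of an agent must be valid for every trajectory of \eqref{eq:sys}
that is consistent with its own measurements and with the intervals it
has received so far.
\end{defn}

Here, local memory and computation are unlimited. The observer of
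\cite{kbm} has $\dirs=\{\mathbf e_1,\dots,\mathbf e_n\}$.

\begin{problem}
Bound the size that a monotone interval observer needs to approach the
exact hull. Determine how many sensor-independent directions an
interval-exchange observer needs to be stable.
\end{problem}

\section{Limits and Design of Interval Observers}

This section proves the accuracy bound, then the stability bound, and
finally presents the observer that complements them.

\subsection{Accuracy of Monotone Interval Observers}

The exact hull is narrow because a few sensors have noise very close to
its bound. We compare this sparse random set of sensors with the much
denser set of sensors that would fail to exclude a randomly displaced
state. A small monotone circuit turns out to do no better on the first
set than on the second, where it must cover the displaced state. We begin
with the property of the second set that makes the comparison possible.

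\begin{lem}[Spread Families under Weak Correlation]\label{lem:gauss}
Let $r\ge1$, let $\ell\ge2$ be even, and let $\xi_1,\dots,\xi_N$ be
jointly Gaussian standard variables with
$|\Ex\xi_i\xi_j|\le1/(640r^2\ell)$ for $i\ne j$. Let
$X\triangleq\{i:\xi_i\in[-2,-1]\}$. If $\mathcal F$ is an $R$-spread
family of nonempty subsets of $[N]$ of size at most $r$, with
$R\ge2048r\ell$, then $X$ contains a member of $\mathcal F$ with
probability at least $1-2^{-\ell}$.
\end{lem}

\begin{proof}
Let $p\triangleq\Prob(i\in X)>1/8$ and
$\rho_S\triangleq p^{-|S|}\mathbf 1[S\subseteq X]$. If $X$ contains no
member, then the average of $\rho_S-1$ over $S\in\mathcal F$ is $-1$. The
failure probability is thus at most the $\ell$th moment of this average,
which is
\begin{equation}\label{eq:moment}
\Ex_{S_1,\dots,S_\ell}\Ex_\xi\,Q,\qquad
Q\triangleq\prod_{a=1}^\ell(\rho_{S_a}-1),
\end{equation}
for independent uniform $S_a\in\mathcal F$.

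Fix $S_1,\dots,S_\ell$. Let $u\le r\ell$ be the size of their union and
$\omega\triangleq\sum_a|S_a|-u$ their overlap. The variables indexed by
the union have covariance $I+\Delta$ with $\|\Delta\|\le1/(640r)$. Let
$\lambda_j$ be the eigenvalues of $\Delta$, and $\chi_j$ the coordinates
of $\xi$ in an orthonormal eigenbasis. For complex $\tau$, define
\[
\varphi_\tau(\xi)\triangleq\prod_{j=1}^u
\frac{e^{-\chi_j^2/(2(1+\tau\lambda_j))}}{\sqrt{2\pi(1+\tau\lambda_j)}},
\quad\Phi(\tau)\triangleq\int Q\varphi_\tau .
\]
Then $\Phi(1)=\Ex_\xi Q$, and $\Phi$ is holomorphic for
$|\tau|\|\Delta\|<1$. We bound $\Phi$ on a large disc and show that it
vanishes to high order at the origin.

Let $\delta\triangleq1/(10r)$ and $|\tau|\le64$. Then
$|\tau\lambda_j|\le\delta$, so $|1+\tau\lambda_j|\ge1-\delta$ and
$\operatorname{Re}\,(1+\tau\lambda_j)^{-1}\ge(1+\delta)^{-1}$. Hence
\[
|\varphi_\tau|\le\Big(\frac{1+\delta}{1-\delta}\Big)^{u/2}\psi
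\le e^{2\delta u}\psi,
\]
where $\psi$ is the centered Gaussian density with covariance
$(1+\delta)I$. Under $\psi$ the coordinates are independent. Comparing
densities shows that each lies in $[-2,-1]$ with probability at most
$e^{2\delta}p$. Expand $|Q|\le\prod_a(\rho_{S_a}+1)$ into $2^\ell$ terms.
Any subcollection of the $S_a$ has overlap at most $\omega$, so each term
has mean at most $e^{2\delta u}8^\omega$ under $\psi$. Since
$4\delta u\le0.4\ell$ and $2e^{0.4}<3$,
\begin{equation}\label{eq:disc}
|\Phi(\tau)|\le3^\ell8^\omega,\qquad|\tau|\le64 .
\end{equation}

Next, Gaussian densities satisfy the heat equation
$\partial_\tau\varphi_\tau
=\frac12\sum_{i,i'}\Delta_{ii'}\partial_i\partial_{i'}\varphi_\tau$. The
$j$th derivative of $\varphi_\tau$ at $\tau=0$ is therefore a linear
combination of product functions, each with at most $2j$ factors other
than the standard Gaussian density. At least $\ell-2\omega$ of the sets
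$S_a$ are disjoint from all the others, because an element of $c\ge2$
sets contributes $c-1\ge c/2$ to $\omega$. If $2j<\ell-2\omega$, then for
each product function one of these sets has only standard factors. The
integral against $Q$ then contains the factor $\Ex(\rho_{S_a}-1)$ for
independent standard variables, which is zero. Thus $\Phi^{(j)}(0)=0$ for
$j<\ell/2-\omega$. The Schwarz lemma and \eqref{eq:disc} give
\[
|\Phi(1)|\le64^{\omega-\ell/2}\,3^\ell8^\omega=(3/8)^\ell512^\omega .
\]
If $\omega\ge\ell/2$, this follows from \eqref{eq:disc} alone.

Finally, $\omega=\sum_a|S_a\cap V_a|$ with
$V_a\triangleq S_1\cup\dots\cup S_{a-1}$. Given $S_1,\dots,S_{a-1}$,
spreadness yields
\begin{align*}
\Ex\,512^{|S_a\cap V_a|}
&=\sum_{D\subseteq V_a}511^{|D|}\,\Prob(D\subseteq S_a)\\
&\le(1+511/R)^{r\ell}\le e^{1/4}<4/3 .
\end{align*}
So \eqref{eq:moment} is at most $(3/8)^\ell(4/3)^\ell=2^{-\ell}$.
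\end{proof}

The next lemma is the approximation method of \cite{razborov,pudlak},
which we prove in the form that we need.

\begin{lem}[Comparison of Two Random Inputs]\label{lem:approx}
Let $L\ge1$ be an integer. Let $f(Z)$, $Z\subseteq[N]$, be computed by a
circuit with at most $2^L$ nodes and nondecreasing two-input gates, in
which each input is a nonincreasing function of one bit
$\mathbf 1[i\in Z]$. Let $R\ge2$, and let $X\subseteq[N]$ be random.
Suppose that, for each $R$-spread family of nonempty sets of size at most
$2L$, the probability that $X$ contains no member is at most
$\varepsilon$. Let $Y$ contain each $i$ independently with probability
$\theta\le1/(4R)$. Then there is $\alpha\in\real$ with
\begin{gather*}
\Prob(f(X)>\alpha)\le2^{L+3}LR^{2L}\varepsilon,\\
\Prob(f(Y)<\alpha)\le2R\theta .
\end{gather*}
\end{lem}

\begin{proof}
A \emph{table} is a family of subsets of $[N]$, including $\emptyset$,
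with a real value assigned to each. It represents the function that maps
$Z$ to the smallest value of a member contained in $Z$. Whenever a set
receives two values, we keep the smaller. For every node $g$ we build a
table, representing a function $\hat g$, that has at most $R^j$ sets of
size $j$ and no set of size above $L$. An input is represented exactly by
a table on $\emptyset$ and $\{i\}$.

For $g=\phi(g_1,g_2)$, take all pairs $S_1,S_2$ from the two tables, with
values $\alpha_1,\alpha_2$, and give $S_1\cup S_2$ the value
$\phi(\alpha_1,\alpha_2)$. By monotonicity, this table represents
$\phi(\hat g_1,\hat g_2)$. The sizes of its sets sum to at most
$2L(2R^L)^2=8LR^{2L}$. We reduce it in two steps.

\emph{i) Contraction.} Suppose that the table has $n_j>R^j$ sets of size
$j$. Choose an inclusion-maximal $D$ contained in at least $R^{-|D|}n_j$
of them. Then $|D|<j$. By maximality, the sets $S\setminus D$, over the
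members $S\supseteq D$ of size $j$, form an $R$-spread family. Among
these members, take one of largest value and replace it by $D$, with the
same value. The represented function does not increase anywhere. It
changes at $Z$ only if $Z$ contains $D$ and none of the sets
$S\setminus D$. At $Z=X$, this has probability at most $\varepsilon$. We
repeat while possible. Each replacement lowers the sum of the sizes, so
there are at most $8LR^{2L}$ replacements.

\emph{ii) Deletion.} Remove all sets of size above $L$. The represented
function does not decrease anywhere. It changes at $Y$ with probability
at most $\sum_{j>L}(R\theta)^j$.

By induction over the nodes, $\hat f(X)\ge f(X)$ unless some contraction
changes a value at $X$. Likewise, $\hat f(Y)\le f(Y)$ unless some
deletion changes a value at $Y$. Let $\alpha$ be the value of $\emptyset$
in the table of $f$. Since $\hat f\le\alpha$, a union bound gives the
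first claim. Moreover, $\hat f(Y)=\alpha$ unless $Y$ contains a nonempty
member of that table. Therefore
\[
\Prob(f(Y)<\alpha)\le\sum_{j\ge1}(R\theta)^j
+2^L\sum_{j>L}(R\theta)^j\le2R\theta. \qedhere
\]
\end{proof}

\begin{assumption}[Scalar Sensors and Uniform Noise]\label{ass:noise}
Each $C^i=c_i^\top$ with $c_i\in\{-1,1\}^n$. The entries of all $w_k$ and
$v^i_k$ are independent, uniform on $[-1,1]$, and independent of $x_0$
and the $c_i$.
\end{assumption}

We are ready for the main result.

\begin{thm}[Accuracy Limit]\label{thm:acc}
There is an absolute constant $L_0$ with the following property. Let
$L\ge L_0$ be an integer with $L^8\le n\le2^L$. Suppose that
Assumption~\ref{ass:noise} holds and that
$|\ip{c_i}{c_j}|\le nL^{-4}$ for $i\ne j$. Then, for every $A$, every
monotone interval observer of size at most $2^L$, every $k\ge1$, and
every agent $i_0$ and state index $s$,
\[
\Prob\big((\overline x^{i_0}_k-x_k)_s\ge L^{-3}\big)\ge1-L^{-1/3}.
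\]
\end{thm}

\begin{proof}
All estimates below hold for large $L$. Set
\begin{gather*}
\sigma\triangleq L^{-3},\quad\theta\triangleq3\sigma\sqrt L,\quad
r\triangleq2L,\\
\ell\triangleq2\lceil5L\log_2L\rceil,\quad
R\triangleq2048r\ell=O(L^2\log L).
\end{gather*}

\emph{i) Conditioning.} Condition on $x_0$, on all process noise up to
$w\triangleq w_{k-1}$, on all measurement noise before time $k$, and on
the signs of the $v^i_k$. This fixes the circuit and $x\triangleq x_k$.
The $|v^i_k|$ remain independent and uniform on $[0,1]$. Let
$J\triangleq\{j\ne s:|w_j|\le1-n^{-1/2}\}$. By Chebyshev's inequality for
the binomial variable $|J|$, the conditions
\begin{equation}\label{eq:w}
|J|\ge n-2\sqrt n,\qquad|w_s|\le1-\sigma
\end{equation}
hold with probability $1-O(L^{-3})$. We assume them from now on.

\emph{ii) The actual input.} Let $a_i\triangleq-\sgn(v^i_k)c_i$. The two
inputs from sensor $i$ are
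\[
\ip{a_i}x+1-|v^i_k|\quad\text{and}\quad-\ip{a_i}x+1+|v^i_k| .
\]
Let $f(Z)$ be the output $(\overline x^{i_0}_k)_s$ when they are replaced
by
\begin{equation}\label{eq:inputs}
\ip{a_i}x+\theta\,\mathbf 1[i\notin Z]\quad\text{and}\quad-\ip{a_i}x+1 .
\end{equation}
The set $Y\triangleq\{i:1-|v^i_k|<\theta\}$ contains each $i$
independently with probability $\theta$. The actual inputs are at least
\eqref{eq:inputs} for $Z=Y$. By monotonicity,
\begin{equation}\label{eq:actual}
(\overline x^{i_0}_k)_s\ge f(Y).
\end{equation}

\emph{iii) A displaced state.} Define
\[
z\triangleq\sigma\mathbf e_s+\frac\sigma{\sqrt{|J|}}\sum_{j\in J}\zeta_j\mathbf e_j,
\quad\xi_i\triangleq\frac1{\sqrt{|J|}}\sum_{j\in J}(a_i)_j\zeta_j,
\]
so that $\ip{a_i}z=\sigma((a_i)_s+\xi_i)$. Let
$X\triangleq\{i:\xi_i\in[-2,-1]\}$. Since $n,N\le2^L$, all $|\zeta_j|$
and $|\xi_i|$ are at most $2\sqrt L$ with probability at least
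$1-2^{L+2}e^{-2L}\ge3/4$.

On this event $|z_j|\le n^{-1/2}$ for $j\in J$. With \eqref{eq:w}, this
gives $w+z\in[-1,1]^n$, that is, $x+z\in Ax_{k-1}+[-1,1]^n$. Also,
$|\ip{a_i}z|\le\theta\le1$ for all $i$, and $\ip{a_i}z\le0$ for $i\in X$.
Hence the interval given by \eqref{eq:inputs} for $Z=X$ contains
$C(x+z)$. Correctness by construction implies
\begin{equation}\label{eq:displaced}
\Prob(f(X)\ge x_s+\sigma)\ge3/4 .
\end{equation}

\emph{iv) Comparison.} The $\xi_i$ are standard Gaussian. For $i\ne j$,
\eqref{eq:w} and $n\ge L^8$ give
\[
|\Ex\xi_i\xi_j|\le\frac{nL^{-4}+2\sqrt n}{n-2\sqrt n}
\le4L^{-4}\le\frac1{640r^2\ell}.
\]
By Lemma~\ref{lem:gauss}, $X$ satisfies the hypothesis of
Lemma~\ref{lem:approx} with $\varepsilon=2^{-\ell}\le L^{-10L}$. Also,
$R\le L^3$ and $R\theta=O(L^{-1/2}\log L)\le1/4$. That lemma provides
$\alpha$ with $\Prob(f(X)>\alpha)\le1/2$, so \eqref{eq:displaced} forces
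$\alpha\ge x_s+\sigma$. Its second claim and \eqref{eq:actual} then give
$(\overline x^{i_0}_k)_s\ge x_s+\sigma$, except with probability
$2R\theta$. The total failure probability is
$2R\theta+O(L^{-3})\le L^{-1/3}$.
\end{proof}

Because the proof conditions on the whole past, the bound holds even for
a centralized observer that is told $x_{k-1}$. The loss is caused by
monotone processing and not by the network.

\subsection{Collective Stability with Fixed Directions}

We now allow unlimited computation and turn to
Definition~\ref{def:exch}. The idea is to find a convex body all of whose
faces are so large that each one meets every agent's unobservable
subspace. No agent can then move any face inward, however many rounds are
used.

\begin{lem}[A Body with Only Large Faces]\label{lem:body}
Let $n\ge2$ and let $\dirs$ be a set of $m\ge1$ unit vectors. There are
numbers $h_t\in[\frac1{2n},1]$ such that, for
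\[
K\triangleq\{x\in\ball:|\ip tx|\le h_t\ \ \forall t\in\dirs\},
\]
each face $F_t\triangleq\{x\in K:\ip tx=h_t\}$ generates a cone of
Gaussian measure at least $1/(8n^2m)$.
\end{lem}

\begin{proof}
For $h\in[0,1]^m$, let $V(h)\triangleq\vol K/\vol\ball$. Choose $h$ to
maximize the continuous function $V(h)-\frac1{2m}\sum_th_t$. Comparison
with $h=\mathbf 1$ gives $V(h)\ge1/2$. A central section of $\ball$ has
area at most $\frac n2\vol\ball$, because $\ball$ contains a double cone
over it. Hence $V(h)\le nh_t$ and $h_t\ge1/(2n)$.

Let $a(\rho)$ be the area of the section $K\cap\{\ip tx=\rho\}$. By
optimality, lowering $h_t$ by a small $\varepsilon$ lowers $V$ by at
least $\varepsilon/(2m)$, that is,
\[
2\int_{h_t-\varepsilon}^{h_t}a(\rho)\,d\rho\ge\frac\varepsilon{2m}\vol\ball .
\]
Since $K$ is compact, $a$ is upper semicontinuous. Therefore
$a(h_t)\ge\vol\ball/(4m)$. The pyramid with base $F_t$ and apex $0$ lies
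in $\ball$ and has volume $h_ta(h_t)/n\ge\vol\ball/(8n^2m)$.
\end{proof}

\begin{thm}[Stability Limit]\label{thm:stab}
Let $n$ be sufficiently large and $A=\lambda I$ with $\lambda\ge1$. Fix a
set $\dirs$ of $m$ directions with $mN\le e^{n/20}$. Let the row space of
each $C^i$ be a uniformly distributed subspace of fixed dimension at most
$n/2$, with arbitrary dependence between agents. With probability at
least $1-e^{-n/40}$, no interval-exchange observer with directions
$\dirs$ is stable, on any graph. More precisely, for zero initial state
and zero noise,
\[
\|\overline x^i_k-\underline x^i_k\|\ge(1+\lambda+\dots+\lambda^k)/n
\qquad\forall i,k .
\]
\end{thm}

\begin{proof}
Take $K$ from Lemma~\ref{lem:body}. It does not depend on the sensors. We
first show that, with the stated probability,
\begin{equation}\label{eq:meet}
F_t\cap\ker C^i\ne\emptyset\qquad\forall t\in\dirs,\ i\in[N].
\end{equation}
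Let $\mathcal C_t$ be the cone generated by $F_t$. Let $\mathcal S_t$ be
the set of unit vectors $u$ with $\ip ux\le0$ on $\mathcal C_t$, which
contains $-t$. Each such $u$ satisfies
$\ip u\zeta\le\dist(\zeta,\mathcal C_t)$. This distance is $1$-Lipschitz
and vanishes with probability at least $1/(8n^2m)$, so
Proposition~\ref{prop:conc} gives
\[
\Ex\max_{u\in\mathcal S_t}\ip u\zeta\le\sqrt{2\ln(8n^2m)}
\le\sqrt{n/10+O(\log n)} .
\]
If the compact convex set $F_t$ misses $\ker C^i$, a separating
hyperplane yields a vector of $\mathcal S_t$ in the row space of $C^i$.
That space has codimension at least $n/2$. Since
$\frac12(\sqrt{1/2}-\sqrt{1/10})^2>0.076$,
Proposition~\ref{prop:gordon} bounds the probability of this event by
$e^{-0.076n}$ for large $n$. A union bound over the $mN$ pairs proves
\eqref{eq:meet}.

Now assume \eqref{eq:meet}, and run any observer with zero initial state
and zero noise. Let $r_k\triangleq1+\lambda+\dots+\lambda^k$. We show, by
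induction over the messages in the order in which they are sent, that
every interval for $\ip t{x_l}$ contains $[-r_lh_t,r_lh_t]$.

Let $i$ be the sender and $z\in K\cap\ker C^i$. The choice $x_0=w_k=z$ is
admissible and produces the trajectory $r_kz$. It gives agent $i$ zero
measurements. Since $z\in K$, the induction hypothesis shows that it is
also consistent with all intervals that $i$ has received. So the message
must be valid for this trajectory. Choosing $\pm z$ with
$z\in F_t\cap\ker C^i$ completes the induction. For the same reason, the
framers of agent $i$ enclose $\pm r_kz$, where
$\|z\|\ge h_t\ge1/(2n)$.
\end{proof}

\subsection{A Distributed Observer of Exponential Size}

Both obstacles disappear when exponentially many directions are used. Fix
a window length $\nu\ge1$ and let $O^i$ stack
$C^i,C^iA,\dots,C^iA^{\nu-1}$. Let $\Pi^i$ be the orthogonal projector
onto its row space. At time $k+\nu-1$, agent $i$ knows an interval
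$[\underline{\mathbf y}^i_k,\overline{\mathbf y}^i_k]$ of constant width
that contains $O^ix_k$. For $\nu=1$, this is
$[y^i_k-\mathbf 1,y^i_k+\mathbf 1]$.

\begin{assumption}[Observability Margin]\label{ass:margin}
There is $\kappa\in(0,1]$ such that $\max_i\|\Pi^it\|\ge\kappa$ for every
unit vector $t$.
\end{assumption}

For $\nu=n$, compactness of the sphere makes this equivalent to
collective observability, that is, observability of $(A,C)$.

Let $\dirs$ be a $(\kappa/\sqrt2)$-net of the unit sphere. By the usual
volume argument, we can take $|\dirs|\le(4/\kappa)^n$. Every unit vector
has inner product at least $1-\kappa^2/4$ with some $t\in\dirs$, so the
convex hull of $\pm\dirs$ contains $(1-\kappa^2/4)\ball$. Thus every
$a\in\real^n$ can be written as
\begin{equation}\label{eq:rep}
a=\sum_{t\in\pm\dirs}\gamma_tt,\quad\gamma_t\ge0,\quad
\sum_t\gamma_t\le\frac{\|a\|}{1-\kappa^2/4}.
\end{equation}
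Each agent stores upper bounds $\beta_t$ on $\ip t{x_k}$ for
$t\in\pm\dirs$. With coefficients fixed offline,
$H[a]\triangleq\sum_t\gamma_t\beta_t$ then bounds $\ip a{x_k}$. The gains
$\Gamma^i_t\triangleq((O^i)^\dagger)^\top t$ depend only on $A$, $C^i$
and $t$, and satisfy $(O^i)^\top\Gamma^i_t=\Pi^it$. The measurement
update is
\begin{equation}\label{eq:update}
\beta_t\gets H[t-\Pi^it]+\ip{(\Gamma^i_t)^+}{\overline{\mathbf y}^i_k}
-\ip{(\Gamma^i_t)^-}{\underline{\mathbf y}^i_k}.
\end{equation}
Algorithm~\ref{alg} alternates it with the network update of \cite{kbm}.
Each assignment is made simultaneously for all $t\in\pm\dirs$, and
$q\triangleq\lceil4\kappa^{-2}\ln(N(3\|A\|+1))\rceil$. For $\nu>1$, the
algorithm runs with delay $\nu-1$, and open-loop interval prediction
gives the current framers.

\begin{algorithm}[h]
\caption{Observer with fixed directions at node $i$.}\label{alg}
\begin{algorithmic}[1]
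\State $\beta_t\gets\|t\|_1$;
\For{$k=0,1,\dots$}
\For{$q$ sweeps}
\State Update $\beta_t$ by \eqref{eq:update};
\State Repeat $\diam\graph$ times:
$\beta_t\gets\min_{j\in\mathcal N_i}\beta^j_t$;
\EndFor
\State $(\overline x^i_k)_s\gets H[\mathbf e_s]$,
$(\underline x^i_k)_s\gets-H[-\mathbf e_s]$, $s\in[n]$;
\State $\beta_t\gets H[A^\top t]+\|t\|_1$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}[Distributed Observer Design]\label{thm:design}
Let $\graph$ be strongly connected and let $A$ be arbitrary.

(i) Under Assumption~\ref{ass:margin}, Algorithm~\ref{alg} is a stable
interval-exchange observer. It uses at most $(4/\kappa)^n$ directions,
which depend only on $n$ and $\kappa$.

(ii) Let Assumption~\ref{ass:noise} hold with independent uniform
$c_i\in\{-1,1\}^n$, $N\ge n^2$ and $n$ large. With $\nu=1$ and
$\kappa=1/(2\sqrt n)$, Algorithm~\ref{alg} is a monotone interval
observer of size $2^{O(n\log n)}N^{O(1)}\log(2+\|A\|)$. For each $k$, all
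its widths are $O(n\log n/N)$ with probability at least $1-e^{-n}$ over
the sensors and the noise.
\end{thm}

\begin{proof}
Each new bound is a minimum or a nonnegative combination of bounds that
the agent already holds, its own measurement bounds and the noise bounds.
This proves the correctness required in Definition~\ref{def:exch} and,
for $\nu=1$, in Definition~\ref{def:mono}. Counting operations gives the
size.

All agents hold the same bounds at the start of a sweep. Let
$E\triangleq\max_t(\beta_t-\ip t{x_k})\ge0$, and let $E_k$ be its value
after the $q$ sweeps at step $k$. For each $t\in\pm\dirs$, select an
agent $i$ with $\|\Pi^it\|\ge\kappa$. Let $\eta_k$ be the largest amount,
over the selected pairs, by which the last two terms of
\eqref{eq:update} exceed $\ip{\Pi^it}{x_k}$. We have
$\|t-\Pi^it\|\le1-\kappa^2/2\le(1-\kappa^2/4)^2$, and the network update
delivers the selected bound, or a better one, to every agent. By
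\eqref{eq:rep}, one sweep therefore turns $E$ into at most
$(1-\kappa^2/4)E+\eta_k$. The prediction step turns $E_{k-1}$ into at
most $\frac43\|A\|E_{k-1}+2\sqrt n$. By the choice of $q$, with
$E_{-1}\triangleq0$,
\begin{equation}\label{eq:rec}
E_k\le\frac1N\Big(\frac{E_{k-1}}2+2\sqrt n\Big)+\frac{4\eta_k}{\kappa^2}.
\end{equation}
The widths computed at step $k$ are at most $\frac83E_k$. Since $\eta_k$
is uniformly bounded and prediction over $\nu-1$ steps preserves
boundedness, (i) follows.

For (ii), $\Gamma^i_t=\ip{c_i}t/n$ and $\|\Pi^it\|=|\ip{c_i}t|/\sqrt n$.
The excess of agent $i$ is $|\Gamma^i_t|$ times the slack
$1+\sgn(\Gamma^i_t)v^i_k$. For $\Gamma^i_t\ne0$, this slack is uniform on
$[0,2]$. Since $\Ex\ip{c_i}t^2=1$ and $\Ex\ip{c_i}t^4\le3$, the
Paley--Zygmund and Chebyshev inequalities give
\[
\Prob(\tfrac12\le|\ip{c_i}t|\le3)\ge\tfrac3{16}-\tfrac19>\tfrac1{14}.
\]
Let $\varepsilon\triangleq28(\ln(2|\dirs|)+n)/N=O(n\log n/N)$, which is
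at most $2$ for large $n$. With probability at least
$1-2|\dirs|e^{-N\varepsilon/28}=1-e^{-n}$, every $t\in\pm\dirs$ has an
agent with $\frac12\le|\ip{c_i}t|\le3$ and slack at most $\varepsilon$ at
time $k$. Select these agents at all times. Then \eqref{eq:rec} holds
with $\eta_l\le2/\sqrt n$ for every $l$, which gives $E_l\le68\sqrt n$.
At time $k$ we have $\eta_k\le3\varepsilon/n$, so
$E_k\le36\sqrt n/N+48\varepsilon=O(n\log n/N)$.
\end{proof}

\section{Examples}

This section combines the three theorems for two families of plants.

\noindent\textit{Example 1 (Redundant sensors):}
Fix an integer $b\ge2$, let $N=n^b$, and let Assumption~\ref{ass:noise}
hold with independent uniform $c_i$. By Hoeffding's inequality,
$|\ip{c_i}{c_j}|\le n^{3/5}$ for all $i\ne j$, except with probability
$N^2e^{-n^{1/5}/2}$. On this event, Theorem~\ref{thm:acc} applies to
every monotone interval observer of size
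$M\le2^{\lfloor n^{1/10}\rfloor}$, with $L=\lceil\log_2M\rceil$. Indeed,
$L\le n^{1/10}$ and $M\ge2N\ge n$. The observer may be designed with full
knowledge of the sensors. Hence, for any $A$, any time $k\ge1$, and any
given agent and state, the following hold with probability tending to one
as $n\to\infty$.
\begin{itemize}
\item The width of the observer is at least $\lceil\log_2M\rceil^{-3}$.
This is $\Omega(\log^{-3}n)$ for polynomial size, and at least
$n^{-3/10}$ throughout the range of $M$.
\item The exact hull has width $O(n^{1-b}\log n)$, since the framers of
Theorem~\ref{thm:design}(ii) enclose it.
\end{itemize}
For bounded $\|A\|$, the size needed to reach the second rate thus lies
between $2^{\lfloor n^{1/10}\rfloor}$ and $2^{O(n\log n)}$. For
comparison, applying the least-squares gain $C^\dagger$ to
$[\underline y,\overline y]$ gives widths at most
$2\sqrt N\|C^\dagger\|=2+o(1)$ with high probability
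\cite[Theorem 4.6.1]{vershynin}. At polynomial size, all choices of
gains, coordinates, liftings and intersections together improve on this
elementary observer by a factor of at most $O(\log^3n)$.

\noindent\textit{Example 2 (Two agents):}
Let $n$ be even and large, and let $A=\lambda I$ with $\lambda\ge1$. Two
connected agents measure the top and bottom halves of $Cx_k$, where $C$
is orthogonal. Assumption~\ref{ass:margin} holds with $\nu=1$ and
$\kappa=1/\sqrt2$. Let $m^*$ be the least size of a set of directions
that admits a stable interval-exchange observer for every such $C$.
Theorem~\ref{thm:stab} with a uniformly random orthogonal $C$, together
with Theorem~\ref{thm:design}(i), gives
\[
\tfrac12e^{n/20}<m^*\le6^n .
\]
The independence of the directions from the sensors matters, since the
$n$ rows of $C$ would suffice. Averaging needs no such coordination.
After one exchange of $n$ numbers, the mean of the vectors
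$2(C^i)^\top y^i_k$ is within $\sqrt n$ of $x_k$, which gives guaranteed
framers of bounded width. Although intersecting given framers is always
at least as good as averaging them, a protocol based on fixed intervals
can need exponentially more shared quantities than one based on averages.

\section{Conclusion and Future Work}

Two limits of interval observers in high dimension were proved. With
redundant random sensors and uniform noise, monotone interval observers
of polynomial size cannot approach the set-membership accuracy. With
directions fixed independently of the sensors, exponentially many
intervals can be necessary for stability, even for two agents and a
perfectly conditioned output matrix. A distributed observer of
exponential size removes both obstacles.

The stability bound is tight up to the base of the exponential. The
accuracy bound is not known to be tight, and its constant $L_0$ is very
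large, so it gives no numerical guidance for small plants. It remains
open whether $2^{\Omega(n)}$ operations are necessary in Example~1, and
whether $\log^{-3}n$ can be replaced by a constant. Efficient estimators
that avoid these limits must leave the two classes, for instance by
choosing gains from the current measurement or by transmitting directions
together with bounds.

\end{document}
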